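# The chi-square limit for overall ranks in k minimum distance pairings can fail for every fixed k ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RISE two-sample test of Zhou and Chen ranks the edges of a similarity graph and refers its statistic to the $\chi^2_2$ distribution. On a single minimum distance pairing it is exactly distribution-free. The union of $k$ successive pairings has no hubs, so one might expect the $\chi_2^2$ limit to hold for all null distributions. We show that it does not. For every fixed $k\ge2$ there are smooth null densities, depending on the sample size $N$, in Euclidean dimension $\lceil(\log N)^{19}\rceil$, under which the limit fails. At nominal level $\alpha\le1/2$, the worst asymptotic type-I error over densities and sample proportions is $\alpha$ for $k=1$. For each fixed $k\ge2$ it has exact order $1/\log(1/\alpha)$, which is the order given by Markov's inequality. The dimension in the example is optimal up to the power of the logarithm: the limit holds uniformly over all densities on $\mathbb R^d$ when $k(d+\log k)\le c\log N$. For $k=o(N)$ we also give a necessary and sufficient condition for the limit.

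**Keywords:** Graph-based rank; non-bipartite matching; permutation null distribution; type-I error; high-dimensional data

## 1. Introduction

### 1.1 Calibration of graph-based tests

Graph-based two-sample tests need only a distance between observations, and their $p$-values can often be read from a standard table. Since they are meant for high-dimensional data of unknown law, it matters whether the same table works for every law. The existing results are of several kinds.

- The cross-match test (Rosenbaum, 2005) uses one minimum distance pairing (MDP) and is exactly distribution-free. Ruth and Koyak (2011) use several successive edge-disjoint pairings.
- The generalized edge-count test (Chen and Friedman, 2017) has a $\chi^2_2$ limit under conditions on an unweighted graph. Zhu and Chen (2024) weaken these conditions. They also observe numerically that the limit fails on synthetic graphs with a few exceptional degrees. Athreya et al. (2026) study moment criteria for monochromatic edge counts. Chen (2026) verifies the limit on the nearest neighbor graph of Gaussian data whose dimension is a small multiple of $\log N$.
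- RISE (Zhou and Chen, 2023) weights the edges by ranks and has a $\chi_2^2$ limit under six conditions. One of its two main versions uses the overall rank in the $k$-MDP, with $k=10$ in the applications. Their Lemma 5 verifies four of the conditions for this version whenever $k=o(N)$. The other two, Conditions (3) and (5), hold for $k=1$ and are supported by simulation for larger $k$.

We ask whether the guarantee for $k=1$ extends to larger $k$. Every vertex of the $k$-MDP has degree $k$, so hubs cannot cause a failure. A failure needs the ranks to add up to almost the same total at almost every vertex, as in a magic square. This seems unlikely for independent observations. Nevertheless, for every fixed $k\ge2$ we construct densities under which it happens with probability bounded away from zero.

Section 2 recalls the statistic. Section 3 gives the criterion for the limit, the guarantee in low dimension, the example, and the worst-case type-I error. Section 4 discusses their scope. The proofs are in the appendices.

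## 2. Overall ranks in minimum distance pairings

Let $Z_1,\dots,Z_N\in\mathbb R^d$ be the pooled observations from samples of sizes $m$ and $n$, with $N=m+n$ even. Let $G_0$ be the empty graph. For $l=1,\dots,k$, let $M_l$ be a perfect matching of least total Euclidean length among those sharing no edge with $G_{l-1}$, and put $G_l=G_{l-1}\cup M_l$. The $k$-MDP is $G_k$, and it has $L=Nk/2$ edges.

The *overall rank* $R_{ij}=R_{ji}$ runs from $1$ on the longest edge of $G_k$ to $L$ on the shortest, and is zero off $G_k$. All ties are broken without using the sample labels.

Let $U_x$ and $U_y$ be the sums of $R_{ij}$ over ordered pairs within the first and second sample. Put
$$U_w=\frac{n-1}{N-2}U_x+\frac{m-1}{N-2}U_y,\qquad U_{\rm diff}=U_x-U_y.$$
Write $\mathbb P$ and $\mathbb E$ for the permutation null distribution given the pooled sample. Let $Z_w$ and $Z_{\rm diff}$ be $U_w$ and $U_{\rm diff}$ standardized under $\mathbb P$. The RISE statistic is
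$$T_R=Z_w^2+Z_{\rm diff}^2,$$
and the test of nominal level $\alpha$ rejects when $T_R>2\log(1/\alpha)$. We write $P_F$ for probability when all $N$ observations are independent with density $F$. The *usual limit regime* is $N\to\infty$ with $m/N\to p\in(0,1)$.

As in Zhou and Chen (2023), set $\bar R_{i\cdot}=\sum_jR_{ij}/(N-1)$, and let $r_0$ and $V_r$ be the mean and variance of these $N$ numbers. When $V_r>0$, define the unit vector $a$ by
$$a_i=\frac{\bar R_{i\cdot}-r_0}{\sqrt{NV_r}}.$$
Their Condition (3) says that $\sum_i|a_i|^3\to0$, which is equivalent to $\|a\|_\infty\to0$. When $V_r=0$ we set $a=0$ and $T_R=0$.

In the proofs we count from the shortest edge. Put $v_e=(L+1-R_e)/L$ for $e\in G_k$, and $\rho_i=\sum_{e\ni i}v_e$. The mean of the $\rho_i$ is $\bar\rho=k/2+1/N$, and
$$a_i=-\frac{\rho_i-\bar\rho}{\{\sum_j(\rho_j-\bar\rho)^2\}^{1/2}}.\tag{1}$$

## 3. Asymptotic properties

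Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(p)$ variables, standardized to mean zero and variance one. Let $\eta$ be an independent standard normal variable, and put $S_a=\sum_ia_i\xi_i$.

**Theorem 1 (Criterion for the limit).** *In the usual limit regime, let $k=o(N)$. Uniformly over all pooled samples with $V_r>0$,*
$$\sup_t\big|\mathbb P(T_R\le t)-P(\eta^2+S_a^2\le t)\big|\to0.$$
*Along any sequence of such samples, $T_R\to\chi_2^2$ in distribution under $\mathbb P$ if and only if $\|a\|_\infty\to0$.*

The proof, in Appendix A, uses standard tools. For the $k$-MDP, then, Condition (3) is necessary and Condition (5) can be dropped. The question is whether independent sampling forces Condition (3). In low dimension it does.

**Theorem 2 (Uniform validity in low dimension).** *There is an absolute constant $c>0$ such that, if $k(d+\log k)\le c\log N$, then*
$$\inf_FP_F\big(V_r>0,\ \|a\|_\infty\le8N^{-3/8}\big)\to1,$$
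*where $F$ ranges over all densities on $\mathbb R^d$. Hence, in the usual limit regime,*
$$\sup_F\sup_{t\ge0}\big|P_F(T_R>t)-e^{-t/2}\big|\to0.$$

Theorem 2 is proved in Appendix B. Our main result shows that some restriction on the dimension is needed. Define
$$a^*=-\frac{(k,\overbrace{1,\dots,1}^{k},0,\dots,0)}{\sqrt{k^2+k}}.$$

**Theorem 3 (Failure in high dimension).** *Fix $k\ge2$ and $\varepsilon>0$. There is $\kappa=\kappa(k,\varepsilon)>0$ with the following property. For all large even $N$ and every $d\ge(\log N)^{19}$, there is a smooth, compactly supported density $F_N$ on $\mathbb R^d$ such that, with $P_{F_N}$-probability at least $\kappa$, we have $V_r>0$ and, after reordering the coordinates of $a$,*
$$\|a-a^*\|_2\le\varepsilon.$$
*The density does not depend on $m/N$.*

Appendix C contains the proof. On this event, one observation and its $k$ partners carry almost all the variance of $Z_{\rm diff}$.

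For example, take $k=10$ and $p=0.1$. Then $\xi_1=3$ with probability $0.1$, and in that case $S_{a^*}^2\ge(80/3)^2/110>6.4$. The $5\%$ critical value is below $6$, and $P(\eta^2>6)>0.014$. So for small $\varepsilon$ and large $N$, the nominal $5\%$ test rejects with probability above $11\%$ given any pooled sample in the event.

The difficulty in the construction is that a distance depends on two observations only, whereas balancing the ranks requires an edge's length to depend on which pairing uses it. We arrange most observations in two long rows and match one row to the other. A small set of scarce edges joins the ends of the rows. Each pairing uses up some of these edges, which forces the next pairing to shift the rows further against each other. The shift is of order $\sqrt N$ observations. This is large enough for the endpoints of an edge to reveal its pairing, and small enough to keep the total squared imbalance bounded. The lengths can then be chosen so that the ranks cancel at each vertex, and a single outlier dominates what remains.

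To state the consequence for the type-I error, fix any sequence $d_N\ge(\log N)^{19}$. With $m=\lfloor pN\rfloor$ and $F$ ranging over densities on $\mathbb R^{d_N}$, define
$${\rm size}_k(\alpha,p)=\limsup_{N\to\infty}\ \sup_FP_F\{T_R>2\log(1/\alpha)\}.$$

**Theorem 4 (Worst-case type-I error).** *Let $0<\alpha\le1/2$.*

1. *For every $p\in(0,1)$, ${\rm size}_1(\alpha,p)=\alpha$.*
2. *For every fixed $k\ge2$ there is $c_k>0$, depending only on $k$, such that*
$$\frac{c_k}{\log(1/\alpha)}\le\sup_{0<p<1}{\rm size}_k(\alpha,p)\le\frac1{\log(1/\alpha)}.$$
3. *For every fixed $k\ge2$, ${\rm size}_k(\alpha,1/2)\le3.18\,\alpha$. However, even with $m=n$, there are densities $F_N$ such that the law of $T_R$ under $P_{F_N}$ does not converge to $\chi_2^2$.*

The proof is in Appendix D. Part 1 is due to Zhou and Chen (2023) and is included for comparison. The upper bound in part 2 uses only $\mathbb ET_R\le2$. Thus, once a second pairing is added, no guarantee covering all densities and sample proportions improves on Markov's inequality by more than a factor depending on $k$. The lower bound uses $p$ of order $1/\log(1/\alpha)$.

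## 4. Discussion and conclusion

### 4.1 Calibration in practice

The permutation test based on $T_R$ remains valid in our example. Only its $\chi_2^2$ approximation fails. The vector $a$ is computed from the pooled sample, so $\|a\|_\infty$ can be checked before the approximation is used. By Theorem 1, the law of $\eta^2+S_a^2$ is an asymptotically valid replacement whenever $k=o(N)$ and $V_r>0$.

### 4.2 Conclusion

Among fixed values of $k$, the $\chi_2^2$ limit holds uniformly over densities and dimensions exactly when $k=1$. The example is artificial, its density changes with $N$, and we have not optimized $\kappa$ or $c_k$. It limits what can be proved without assumptions, and it does not suggest a failure for common models.

For fixed $k\ge2$, dimensions between order $\log N$ and $(\log N)^{19}$ remain open. We also do not know whether the example extends to growing $k=o(N)$.

## Appendix A. Proof of Theorem 1

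It suffices to treat an arbitrary sequence of pooled samples with $V_r>0$. Let $p_N=m/N$, and let $\zeta_i$ be the standardized indicator that observation $i$ is assigned to the first sample. Thus $\sum_i\zeta_i=0$ and $\sum_i\zeta_i^2=N$.

Put $A=R/(\sqrt2\|R\|_F)$. Since $\|R\|_F^2\ge2L^3/3$, each entry of $A$ lies in $[0,L^{-1/2}]$. Hence
$$\|A\|_{\rm op}\le\max_i\sum_jA_{ij}\le\sqrt{2k/N},\qquad\max_i\sum_jA_{ij}^2\le2/N.\tag{A.1}$$

**Reduction to two forms.** Expanding the definitions gives $Z_{\rm diff}=\sqrt{1-1/N}\,a^{\sf T}\zeta$ and
$$U_w=p_N(1-p_N)\,\zeta^{\sf T}R\zeta+\frac{1-2p_N}{N-2}U_{\rm diff}+\text{constant}.$$
With $r_d^2=\|R\|_F^2/\{N(N-1)\}$, Theorem 1 of Zhou and Chen (2023) gives ${\rm Var}(U_{\rm diff})=4(N-1)mnV_r$ and
$${\rm Var}(U_w)=\frac{2m(m-1)n(n-1)}{(N-2)^2(N-3)}\big\{(N-2)(r_d^2-r_0^2)-2(N-1)V_r\big\}.$$
By (A.1), $r_0^2+V_r=O(r_d^2k/N)$ and $\mathbb E\,\zeta^{\sf T}A\zeta=O(\sqrt{k/N})$. Therefore
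$$Z_w=(1+o(1))\,\zeta^{\sf T}A\zeta+o_{\mathbb P}(1).$$

**Independent labels.** We use the coupling of Hájek (1960). Draw independent Bernoulli$(p_N)$ labels, with standardized values $\xi_i$. Then flip a uniformly chosen set of surplus labels so that exactly $m$ equal one. The result has the law of $\zeta$, the pairs $(\zeta_i,\xi_i)$ are exchangeable, and $P(\zeta_1\ne\xi_1)=O(N^{-1/2})$. Using $p_N$ in place of $p$ changes $S_a$ by $o(1)$ in $L^2$ under the natural coupling.

Since $\sum_ia_i=0$, exchangeability gives $E\{a^{\sf T}(\zeta-\xi)\}^2=O(N^{-1/2})$. Next put $D_{ij}=\zeta_i\zeta_j-\xi_i\xi_j$ and $\Sigma=\sum_i\xi_i$. Then $ED_{12}^2=O(N^{-1/2})$. The sums
$$\sum_{j\ne1}D_{1j}=-\zeta_1^2-\xi_1(\Sigma-\xi_1),\qquad\sum_{i\ne j}D_{ij}=-N-\Sigma^2+\sum_i\xi_i^2$$
have second moments $O(N)$ and $O(N^2)$. Expanding their squares gives $ED_{12}D_{13}=O(N^{-1})$ and then $ED_{12}D_{34}=O(N^{-2})$. By (A.1),
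$$E\Big(\sum_{i\ne j}A_{ij}D_{ij}\Big)^2=O\big(N^{-1/2}+k\cdot N^{-1}+kN\cdot N^{-2}\big)\to0.$$

**Joint limit.** At most $\sqrt N$ indices have $|a_i|>N^{-1/4}$. Set the corresponding rows and columns of $A$, and entries of $a$, to zero, obtaining $A'$ and $a'$. By (A.1), $\xi^{\sf T}(A-A')\xi\to0$ in $L^2$.

We apply the invariance principle of Mossel et al. (2010). It concerns multilinear polynomials of bounded degree and variance in independent, uniformly bounded, standardized variables. If the sum of the squared coefficients involving each variable tends to zero uniformly, then replacing the variables by standard normal ones changes the characteristic function by $o(1)$.

For fixed $s,t$, this applies to $s\,\xi^{\sf T}A'\xi+t\,a'^{\sf T}\xi$. Let $\lambda_j$ be the eigenvalues of $A'$, and let $b_j$ be the coordinates of $a'$ in an eigenbasis. The normal version has characteristic function
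$$\prod_j(1-2\mathrm is\lambda_j)^{-1/2}\exp\Big\{-\frac{t^2b_j^2}{2(1-2\mathrm is\lambda_j)}\Big\}=e^{-s^2/2-t^2\|a'\|_2^2/2}+o(1),$$
because $\sum_j\lambda_j=0$, $2\sum_j\lambda_j^2\to1$ and $\max_j|\lambda_j|\to0$. The removed variables are independent of the others, so
$$\mathbb Ee^{\mathrm isZ_w+\mathrm itZ_{\rm diff}}-e^{-s^2/2}Ee^{\mathrm itS_a}\to0.$$
Every subsequence has a further one along which $S_a$ converges in law to some $S$. Along it, both $T_R$ and $\eta^2+S_a^2$ converge to $\eta^2+S^2$, with $\eta$ independent of $S$. This limit has a continuous distribution function, which proves the first claim.

**The criterion.** If $\|a\|_\infty\to0$, then $S$ is standard normal by Lindeberg's theorem. Otherwise, order the $|a_i|$ decreasingly and pass to a subsequence with $a_i\to\beta_i$ for every $i$ and $\beta_1\ne0$. Then
$$S=\sum_i\beta_i\xi_i+\tau\eta',\qquad\tau^2=1-\sum_i\beta_i^2<1,$$
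where $\eta'$ is an independent standard normal variable. As $|t|\to\infty$, dominated convergence gives
$$\log Ee^{tS}\le\frac{\tau^2t^2}2+C_p\sum_i\min(|t\beta_i|,t^2\beta_i^2)=\Big(\frac{\tau^2}2+o(1)\Big)t^2.$$
If $\eta^2+S^2$ were $\chi_2^2$, Laplace transforms would give $S^2\sim\chi_1^2$. Then $E\cosh(tS)=e^{t^2/2}$, a contradiction. ∎

## Appendix B. Proof of Theorem 2

All interpoint distances are distinct almost surely. Let $r$ be the length of the $\lceil L/4\rceil$-th shortest edge of $G_k$, and call an edge *long* if its length exceeds $r$. A *cluster* is a set of $M=32k$ observations of diameter at most $r/10$.

**Each cluster contains a vertex with $\bar\rho-\rho_i\ge k/8$.** Suppose some $M_l$ has $4k$ long edges $(z_j,z_j')$ with $z_j$ in the cluster. Say that $j$ and $h$ conflict if $(z_j,z_h)$ or $(z_j',z_h')$ belongs to $G_{l-1}$. Each index has at most $2(k-1)$ conflicts, so there are three indices with no conflict among them.

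Among any three unit vectors, two have inner product at least $-1/2$. Choose two of the three edges whose directions $z_j'-z_j$ and $z_h'-z_h$ have this property, and let their lengths be $s,t>r$. Then
$$\|z_j-z_h\|+\|z_j'-z_h'\|\le\frac r5+\sqrt{s^2+t^2+st}\le\frac r5+s+t-\frac{st}{2(s+t)}<s+t.$$
Exchanging partners would shorten $M_l$, which is impossible.

So fewer than $4k^2$ long edges meet the cluster, and one of its vertices $i$ meets fewer than $k/8$. For this vertex,
$$\rho_i\le k\Big(\frac14+\frac1L\Big)+\frac k8\cdot\frac34\le\bar\rho-\frac k8\qquad(N\ge32).$$

**A lower bound for $r$.** Choose $r_*>0$ with $P_F(\min_{j\ge2}\|Z_1-Z_j\|\le r_*)=1/8$. Let $\nu$ be the largest number of disjoint pairs of observations at distance at most $r_*$. Then $E\nu\le N/16$, and changing one observation changes $\nu$ by at most one. If $r\le r_*$, one of the $k$ pairings has at least $N/8$ such pairs. The bounded differences inequality therefore gives $P_F(r\le r_*)\le e^{-N/128}$.

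**There are many clusters.** Partition $\mathbb R^d$ into the Voronoi cells of a maximal $r_*/20$-separated set. Each cell has diameter at most $r_*/10$. By comparing volumes, each cell is within distance $r_*$ of at most $45^d$ cells, including itself. Put $\theta=1/(16\cdot45^d)$, and call a cell *heavy* if its probability is at least $\theta/N$.

By the choice of $r_*$ and a union bound, the set of $z$ with $NP_F(\|Z_2-z\|\le r_*)\ge1/16$ has probability at least $1/16$. Each such $z$ lies within $r_*$ of a heavy cell. Assign its cell to itself if it is heavy, and otherwise to such a heavy cell, which has larger probability. Each heavy cell receives at most $45^d$ cells, so the heavy cells have total probability at least $\theta$.

Since $F$ has no atoms, the heavy cells contain at least $N/2$ disjoint sets of probability $\theta/N$, each inside one cell. Each of these sets holds at least $M$ observations with probability at least
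$$\binom NM\Big(\frac\theta N\Big)^M\Big(1-\frac\theta N\Big)^N\ge\frac12\Big(\frac\theta M\Big)^M\ge\frac12N^{-1/5},$$
provided that $c$ is small enough. By bounded differences, at least $N^{3/4}$ of them do so with probability tending to one, uniformly in $F$.

When also $r>r_*$, we obtain $N^{3/4}$ disjoint clusters, so $\sum_i(\rho_i-\bar\rho)^2\ge N^{3/4}k^2/64$. Since $|\rho_i-\bar\rho|\le k$, equation (1) gives the first claim. The second follows by averaging Theorem 1 over the pooled sample. ∎

## Appendix C. Proof of Theorem 3

Fix $k\ge2$ and a number $\sigma\in(0,1)$, to be chosen at the end. Constants in $O(\cdot)$ depend only on $k$. The sample size $N$ is large in terms of $k$ and $\sigma$.

### C.1 Rank profiles

The next lemma specifies the rank that $M_l$ should have at each position. Uniform variables with constant sum are classical (Gaffke and Rüschendorf, 1981). We need a Lipschitz version with prescribed endpoints.

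**Lemma C.1.** *There are Lipschitz functions $u_1\le\dots\le u_k$ from $[0,1]$ to $[0,1]$ such that $\sum_lu_l\equiv k/2$ and $u_l(0)=u_l(1)=1/2$. Moreover, $u_l(x)$ is uniform on $[0,1]$ when $l$ and $x$ are independent and uniform.*

*Proof.* For $k=2$, take $1/2\pm\min(x,1-x)$.

For $k=3$, let $\psi$ be the piecewise linear path through
$$(0,0,0),\quad(2,2,-4),\quad(0,3,-3),\quad(2,2,-4),\quad(0,0,0)$$
at times $0,\frac1{12},\frac3{12},\frac5{12},\frac12$, and put $\psi(x+1/2)=-\psi(x)$. Its coordinates sum to zero. On the first segment, the densities of the three absolute coordinates sum to $5/4$ on $[0,2]$ and $1/4$ on $[2,4]$. On the second segment they sum to $1/2$ and $1$. Mixing in proportions $1/3$ and $2/3$ gives $3/4$ on both intervals. By symmetry, a random coordinate of $\psi(x)$ is uniform on $[-4,4]$. Take the coordinates of $1/2+\psi/8$.

For general $k$, combine pairs and at most one triple. Finally, sort the values at each $x$, which preserves all the other properties. ∎

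### C.2 Types and costs

Let $\pi_l=P\{{\rm Poisson}(1)\ge l\}$. Choose $\gamma\ge1$ so that the numbers
$$\phi_l=\gamma(100-\pi_l),\qquad l=1,\dots,k,$$
are not integers and satisfy $\phi_{l+1}-\phi_l\ge3$. Choose $\delta\in(0,1/100)$ so that each $\phi_l$ is at distance at least $20\delta$ from the integers. Put
$$t_l=\lfloor\phi_l\rfloor,\qquad\mathcal T=\bigcup_l\{t_l,t_l+1\},\qquad J=t_k+1,\qquad\Gamma=10\gamma^2/\delta.$$
These depend only on $k$, and $t_{l+1}\ge t_l+3$. Let $\Lambda=\lceil\sqrt N/\sigma\rceil$.

Each observation falls in one of the following classes, with probability proportional to the weight.

| Class | Weight | Color | Position $x$ |
|---|---|---|---|
| $A_r$, $1\le r\le\Lambda$ | $1$ | $0$ | $r/\Lambda$ |
| $B_s$, $1\le s\le\Lambda$ | $1$ | $1$ | $s/\Lambda$ |
| $Q$ | $100\gamma$ | $2$ | $1$ |
| $P_1,P_2,P_3$ | $100\Gamma$ each | $3,4,5$ | $0$ |

The class $Q$ has a subclass $Q^*$ of weight $\gamma$, and $P_1$ has a subclass $P_1^*$ of weight $\Gamma$. For every other class $V$, put $V^*=\emptyset$. Let $g$ be the expected number of observations per unit weight, so that $g\sim\sigma\sqrt N/2$.

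Choose a prime $q\in[(\log N)^9,2(\log N)^9]$, and put
$$K=\Big\lfloor\frac{\log N}{4\log\log N}\Big\rfloor,\qquad\omega=\binom qKq^{-K},\qquad H=\lceil\omega\Gamma g\rceil.$$
Then $q^K=N^{9/4+o(1)}$ and $\omega\ge K^{-K}\ge N^{-1/4}$. In particular, $\omega g\ge N^{1/5}$.

Members of $Q^*\cup P_1^*$ receive independent uniform *boxes* $\beta\in\{1,\dots,H\}$. Other members of $Q$ have box $0$, and other members of $P_1$ have box $-1$. Each member of $P_3$ is independently *marked* with probability $1/(100\Gamma g)$. The class, box and mark form the *type* of an observation.

The following pairs are called *links*:

- $A_r$ with $B_s$, when $s-r\in\mathcal T$;
- $P_1$ with $B_s$, when $s\le J$;
- $A_r$ with $Q$, when $r>\Lambda-J$;
- $P_i$ with $P_j$, when $i\ne j$;
- $Q^*$ with $P_1^*$, when the boxes agree.

For integers $r$, let $w_j(r)=\exp\{\Lambda u_j(r/\Lambda)\}$ if $J<r\le\Lambda-J$, and $w_j(r)=0$ otherwise. Put
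$$W_j(r)=\sum_{r'\le r}w_j(r'),\qquad D_j(r,s)=W_j(s-t_j)-W_j(r-1).$$
Let $h_i=\exp\{\Lambda u_1(x_i)\}$ for an unmarked observation $i$, and $h_i=e^{2\Lambda}$ for a marked one. The cost of a link is
$$c(i,i')=h_i+h_{i'}+c_0(i,i'),$$
where $c_0=\sum_{j=1}^kD_j(r,s)_+$ on links between $A_r$ and $B_s$, and $c_0=0$ on all other links. Every link has cost in $(0,e^{3\Lambda}]$.

### C.3 Euclidean realization

Observations of the same color must be farther apart than the pairs we want to match. To achieve this in low dimension, we use the Reed–Solomon construction of Karthik and Manurangsi (2020).

Give each observation the polynomial $(\text{color})\cdot X^K+f(X)$ over $\mathbb F_q$, where $f$ is an independent uniform polynomial of degree less than $K$. Two observations of different colors *touch* if their polynomials agree at $K$ points of $\mathbb F_q$. Given either polynomial, this has probability $\omega$. Any other pair with distinct polynomials agrees at no more than $K-1$ points. Call a pair *admissible* if it is a link and its members touch.

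**Lemma C.2.** *There are $\Delta,\vartheta>0$ and a map from types and polynomials into $\mathbb R^{q^2+O(1)}$ with the following properties. Admissible pairs are at distance $\Delta+\vartheta c$. All other pairs with distinct polynomials are at distance at least $\Delta+\vartheta Ne^{3\Lambda}$.*

*Proof.* For each pair of distinct colors, we first extend $c$ to a matrix $\tilde c$ on all pairs of types. It will have rank $O(1)$ and be at least $Ne^{3\Lambda}$ off the links.

For colors $0$ and $1$, let $I_j$ be a real polynomial of degree less than $2k$ that equals $\mathbb 1(t\ge t_j)$ for $t\in\mathcal T$. Take
$$\tilde c=h_i+h_{i'}+\sum_jI_j(s-r)D_j(r,s)+C_N\prod_{t\in\mathcal T}(s-r-t)^2$$
with $C_N$ sufficiently large. For $Q$ and $P_1$, take $h_i+h_{i'}+C_N(\beta-\beta')^2$. For the remaining pairs of colors, take $h_i+h_{i'}+C_N\mathbb 1(\text{not a link})$, where the indicator depends on at most one of the two types. All these matrices have rank $O(1)$, and so do their entrywise squares.

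Put $\Delta^2=2(q-K)+1$. For each pair of colors, use a separate block of $O(1)$ coordinates to write $-\Delta\vartheta\tilde c-\vartheta^2\tilde c^2/2$ as an inner product of vectors attached to the two types. Types of other colors are zero in that block. The vectors can be taken to tend to zero as $\vartheta\to0$. So for small $\vartheta$, one more coordinate for each color lets us give every type a vector $\Psi$ with $\|\Psi\|^2=1/2$. For types of different colors,
$$\|\Psi-\Psi'\|^2=1+2\Delta\vartheta\tilde c+\vartheta^2\tilde c^2.$$

Append to $\Psi$ the indicator vector, in $\{0,1\}^{q^2}$, of the graph of the polynomial. A touching pair now has squared distance $(\Delta+\vartheta\tilde c)^2$. Any other pair with distinct polynomials has squared distance at least $2(q-K+1)=\Delta^2+1$. Taking $\vartheta$ small completes the proof. ∎

Since $q^2+O(1)\le d$, we can regard these points as lying in $\mathbb R^d$. Add independent noise with a smooth density supported on a small ball, and let $F_N$ be the resulting density.

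There are finitely many noiseless configurations. We choose the ball so small that the noise preserves every strict inequality between edge lengths, and between total lengths of matchings, in each of them. The noise then only breaks ties. It therefore suffices to study the noiseless points under an arbitrary tie-breaking rule.

### C.4 A good event

Call an admissible pair between $Q^*$ and $P_1^*$ an *exit*. These are the scarce edges. For $v\in Q^*$, let $\deg(v)$ be its number of exits. Call $v$ *shared* if one of its exits has an endpoint in common with an exit of another member of $Q^*$. Write $e(S,T)$ for the number of touching pairs between $S$ and $T$.

**Lemma C.3.** *With probability at least some $\kappa(k,\sigma)>0$, all of the following hold.*

1. *Every class, subclass, and union of consecutive $A_r$ or consecutive $B_s$ has size within $\delta g$ of its expectation.*
2. *All polynomials are distinct, and exactly one observation is marked.*
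3. *For every class $V$, each observation of another color touches at least $0.97\,\omega|V|$ members of $V\setminus V^*$.*
4. *Uniformly over subsets $S,T$ of two classes of different colors,*
$$e(S,T)\le\omega|S||T|+o(\omega g)\sqrt{|S||T|}.$$
5. *At most $\delta g$ members of $Q^*$ are shared. For each $l\le k$, the number of $v\in Q^*$ with $\deg(v)\ge l$ is within $2\delta g$ of $\gamma\pi_lg$.*

*Proof.* Generate the classes and subclasses from uniform variables on $[0,1]$, so that every set in item 1 corresponds to an interval. Item 1 holds if the empirical distribution function has uniform error at most $\delta g/(2N)$. By Kolmogorov's theorem, the probability of this tends to the probability that a Brownian bridge stays within $\delta\sigma/4$ of zero, which is positive. We condition on any class and subclass assignment satisfying item 1.

*Item 2.* Two polynomials coincide with probability at most $N^2q^{-K}\to0$. Exactly one observation is marked with probability at least $1/3$, independently of the boxes and polynomials.

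*Item 3.* We have $|V^*|\le|V|/50$ and $\omega g\ge N^{1/5}$. So item 3 holds with probability tending to one, by Chernoff's bound and a union bound. In the same way, with probability tending to one, no possible polynomial of another color touches more than $2\omega|V|$ members of any class $V$.

*Item 4.* Fix two colors, and put $D=q^K$. Let $\mathsf B$ be the $D\times D$ indicator matrix of touching, minus $\omega$ in each entry. It is a convolution matrix on the additive group $\mathbb F_q^K$. Up to sign and a common nonzero factor, the coefficients of a polynomial with $K$ distinct roots are the elementary symmetric functions $e_j$ of those roots. Hence the nonzero singular values of $\mathsf B$ are among the numbers
$$\omega D\,\Big|E\exp\Big\{\frac{2\pi\mathrm i}q\sum_{j=1}^Kb_je_j(z_1,\dots,z_K)\Big\}\Big|,\qquad b\in\mathbb F_q^K\setminus\{0\},$$
where $z_1,\dots,z_K$ are uniform distinct elements of $\mathbb F_q$.

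Suppose first that the $z_j$ are independent. The sum in the exponent is affine in $z_K$. Its slope $\sum_jb_je_{j-1}(z_1,\dots,z_{K-1})$ is a nonzero polynomial of degree less than $K$, so it vanishes with probability at most $K/q$ by the Schwartz–Zippel lemma. The expectation therefore has modulus at most $K/q$. Conditioning on distinctness changes it by at most $K^2/q$. Thus
$$\|\mathsf B\|_{\rm op}\le\lambda\omega D,\qquad\lambda=2K^2/q\to0.$$

We use the matrix Chernoff bound (Tropp, 2012) in the following form. If $Y_j$ are independent positive semidefinite matrices of order $D'$ with $\|Y_j\|_{\rm op}\le b$, then
$$P\Big(\Big\|\sum_jY_j\Big\|_{\rm op}\ge t\Big)\le D'2^{-t/b}\qquad\text{for }t\ge6\Big\|\sum_jEY_j\Big\|_{\rm op}.$$

Let $U,V$ be classes of the two colors. Both have size $O(g)$. Let $\mathsf B_V$ consist of the columns sampled by $V$. Each column has squared norm at most $\omega D$. Applying the bound to the outer products of these columns gives
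$$\|\mathsf B_V\|_{\rm op}^2\le6|V|\lambda^2\omega^2D+10\,\omega D\log N,$$
except with probability $O(N^{-3})$. By the upper bound in the proof of item 3, every row of $\mathsf B_V$ has squared norm at most $3\omega|V|$. A second application, to the rows sampled by $U$, gives
$$\|\mathsf B_{UV}\|_{\rm op}^2\le6|U|D^{-1}\|\mathsf B_V\|_{\rm op}^2+30\,\omega|V|\log N=o(\omega^2g^2),$$
again except with probability $O(N^{-3})$. There are $O(\Lambda^2)$ pairs of classes, so item 4 holds with probability tending to one.

*Item 5.* The expected number of shared members is at most
$$|Q^*|^2|P_1^*|(\omega/H)^2\le2\gamma^2g/\Gamma=\delta g/5.$$
So the first assertion holds with probability at least $4/5$.

Each $\deg(v)$ is binomial, with success probability $\omega/H\to0$ and mean within $\delta/\Gamma+o(1)$ of one. Hence the expected number of $v$ with $\deg(v)\ge l$ is within $1.5\,\delta g$ of $\gamma\pi_lg$. Two members of $Q^*$ have different boxes with probability tending to one. Their degrees are then two cells of a multinomial vector with vanishing cell probabilities, so they are asymptotically independent. The count thus has variance $o(g^2)$, and Chebyshev's inequality gives the second assertion.

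Altogether, items 2–5 hold with conditional probability at least $1/4$ for large $N$. ∎

From now on we work on this event.

### C.5 The pairings

For step $l$, define vertex potentials $y$ by
$$y=-\sum_{j\le l}W_j(r-1)\ \text{ on }A_r,\qquad y=\sum_{j\le l}W_j(s-t_j)\ \text{ on }B_s,$$
$$y=0\ \text{ on }P_1\cup P_2\cup P_3,\qquad y=\Theta_l:=\sum_{j\le l}W_j(\Lambda)>0\ \text{ on }Q.$$
The *slack* of a link is $c_0(i,i')-y_i-y_{i'}$. An exit has slack $-\Theta_l$. A link between $A_r$ and $B_s$ has slack
$$\sum_{j\le l}D_j(r,s)_-+\sum_{j>l}D_j(r,s)_+\ge0,\tag{C.1}$$
which vanishes if $s-r\in\{t_l,t_l+1\}$. Every other admissible pair has slack zero, because $W_j=0$ up to $J$ and $W_j$ is constant from $\Lambda-J$ on.

**Lemma C.4.** *For each $l\le k$, all edges of $M_l$ are admissible. Its exits form a maximum matching among the exits outside $G_{l-1}$, and its other edges have zero slack at step $l$.*

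*Proof.* We argue by induction on $l$. Fix a maximum matching among the remaining exits, and let $\nu_l$ be its size.

In the graph of exits, the component of an unshared $v\in Q^*$ is a star centered at $v$. By the induction hypothesis, each earlier step used one of its edges as long as one remained. So $v$ is covered at step $l$ exactly when $\deg(v)\ge l$. Item 5 gives
$$|\nu_l-\gamma\pi_lg|\le3\delta g.$$
We extend this matching to a perfect matching by admissible pairs of zero slack outside $G_{l-1}$. We first choose how many edges join each pair of classes, and then choose the edges.

*The numbers of edges.* There remain $f=|Q|-\nu_l$ members of $Q$, and $|f-\phi_lg|\le4\delta g$. Form two rows of slots of equal length:

- the first has $f$ slots for $Q$, followed by slots for all of $B_\Lambda,\dots,B_1$;
- the second has slots for all of $A_\Lambda,\dots,A_1$, followed by $f'=f+\sum_s|B_s|-\sum_r|A_r|$ slots for $P_1$.

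Pair slots in the same place. For $0\le j\le\Lambda$, the class boundaries of the first row lie within $5\delta g$ of $(\phi_l+j)g$, and those of the second lie within $\delta g$ of $jg$. These nominal boundaries are at least $20\delta g$ apart. So two classes overlap exactly when their nominal intervals do, and each overlap has at least $\delta g$ slots. The overlapping pairs are:

- $(A_r,B_s)$ with $s-r\in\{t_l,t_l+1\}$;
- $(A_r,Q)$ with $\Lambda-r\le t_l$;
- $(P_1,B_s)$ with $s\le t_l+1$.

All of these are links of zero slack.

Let $p_1,p_2,p_3$ be the numbers still unassigned in $P_1,P_2,P_3$. Since $\nu_l+f'\le2\Gamma g$, each lies between $97\Gamma g$ and $101\Gamma g$. Their sum is even because $N$ is. Assign $(p_1+p_2-p_3)/2$ edges to $(P_1,P_2)$, and similarly for the other two pairs. These three numbers also exceed $\delta g$.

*The edges.* Split the remaining members of each class uniformly at random into parts of the assigned sizes. Only members of the subclasses $V^*$ have been removed. By item 3 and Chernoff's bound for sampling without replacement, there is a split in which each observation touches at least a fraction $0.9\,\omega$ of every part of another color.

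Consider two parts to be matched, of common size $b\ge\delta g$. After deleting $G_{l-1}$, their touching graph has minimum degree at least $0.8\,\omega b$. Suppose it has no perfect matching. By Hall's theorem, one of its two sides contains a set $S$ whose neighborhood $T$ satisfies $|T|<|S|$ and $|T|\le b/2$. Item 4 gives
$$0.8\,\omega b|S|\le e(S,T)\le\tfrac12\omega b|S|+o(\omega g)|S|,$$
which is false for large $N$. So the extension exists.

*Optimality.* This perfect matching has total cost below $Ne^{3\Lambda}$. By Lemma C.2, $M_l$ therefore uses only admissible pairs. The cost of an admissible perfect matching is $\sum_i(h_i+y_i)$ plus its total slack. For matchings avoiding $G_{l-1}$, the total slack is at least $-\Theta_l\nu_l$, and our matching attains this value. So $M_l$ attains it too. It therefore has $\nu_l$ exits and zero slack on every other edge. ∎

### C.6 The ranks

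Let $o$ be the marked observation. We claim that, for each edge $e\in M_l$ not containing $o$ and each endpoint $i$ of $e$,
$$\Lambda^{-1}\log c(e)=u_l(x_i)+O(1/\Lambda).\tag{C.2}$$

Suppose first that $e$ joins $A_r$ to $B_s$. By zero slack in (C.1), the terms of $c_0(e)$ with $j>l$ vanish, so
$$c_0(e)=\sum_{j\le l}\ \sum_{r'=r}^{s-t_j}w_j(r').$$
This sum has $O(1)$ terms. Since $u_j\le u_l$ for $j\le l$ and the profiles are Lipschitz, the upper bound in (C.2) follows.

For the lower bound, assume $J+1<r\le\Lambda-J$. If $s-r<t_l$, then $s-r\le t_l-2$ because $s-r\in\mathcal T$. This gives $D_l(r,s)\le-w_l(r-1)<0$, contradicting zero slack. Hence $s-r\ge t_l$ and $c(e)\ge w_l(r)$, as required.

For the other values of $r$, and for all other links, each endpoint has position within $O(1/\Lambda)$ of $0$ or $1$. There every profile equals $1/2+O(1/\Lambda)$. The terms $h_i+h_{i'}$ then give the lower bound, and they are the whole cost on the other links. This proves (C.2).

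By item 1, the empirical distribution function of the positions is within $O(1/\Lambda)$ of the uniform one. So the position of a uniformly chosen observation can be coupled with a uniform variable on $[0,1]$ to within $O(1/\Lambda)$. A uniform edge of $G_k$ is obtained by choosing $l$ and an observation uniformly, and it contains $o$ with probability $2/N$. By Lemma C.1 and (C.2), the empirical distribution function of $\Lambda^{-1}\log c(e)$ over $G_k$ is also within $O(1/\Lambda)$ of the uniform one. Consequently, however ties are broken,
$$v_e=u_l(x_i)+O(1/\Lambda)\qquad\text{for }i\in e\in M_l,\ o\notin e.$$

The $k$ edges at $o$ are the longest in $G_k$, so they have $v_e=1+O(1/N)$. The neighbors of $o$ have position $0$, where every profile equals $1/2$. Using $\sum_lu_l\equiv k/2$, we obtain
$$\rho_i-\bar\rho=\frac k2\,\mathbb 1(i=o)+\frac12\,\mathbb 1\{(i,o)\in G_k\}+O(1/\Lambda).$$
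The vector of errors has Euclidean norm $O(\sqrt N/\Lambda)=O(\sigma)$. Choose $\sigma$ small in terms of $k$ and $\varepsilon$. Then $V_r>0$, and (1) gives $\|a-a^*\|_2\le\varepsilon$ after reordering. ∎

## Appendix D. Proof of Theorem 4

Put $t=2\log(1/\alpha)$. Theorem 1 is uniform over pooled samples, so it can be averaged under any $P_F$.

**Part 1.** For $k=1$, the row sums of $R$ are $1,1,2,2,\dots,N/2,N/2$. Hence $\|a\|_\infty=O(N^{-1/2})$ for every sample, and Theorem 1 applies.

**Part 2.** Markov's inequality gives $\mathbb P(T_R>t)\le2/t$, which is the upper bound.

For the lower bound, take $F_N$ from Theorem 3 with $\varepsilon=1/4$. With probability at least $\kappa$, some coordinate satisfies $|a_o|\ge\sqrt{2/3}-1/4>1/2$. Choose
$$p=\{1+4(\sqrt t+2)^2\}^{-1}.$$
Then $\xi_o=\sqrt{(1-p)/p}=2(\sqrt t+2)$ with probability $p$. Independently, $|\sum_{i\ne o}a_i\xi_i|\le2$ with probability at least $3/4$, by Chebyshev's inequality. When both events occur, $S_a^2>t$. By Theorem 1,
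$$\liminf_{N\to\infty}P_{F_N}(T_R>t)\ge\frac{3\kappa p}4\ge\frac{c_k}{\log(1/\alpha)},$$
where we used that $\kappa$ does not depend on $p$ and that $t\ge2\log2$.

**Part 3.** For $p=1/2$ the $\xi_i$ are random signs. Bentkus and Dzindzalieva (2015) prove that $P(S_a\ge x)\le3.18\,P(\eta\ge x)$ for every unit vector $a$ and every $x$. Conditioning on $\eta$ gives $P(\eta^2+S_a^2>t)\le3.18\,e^{-t/2}$, and Theorem 1 gives the bound on the size.

Finally, take the densities $F_N$ from part 2 and suppose that $T_R\to\chi_2^2$ in law under $P_{F_N}$. Then $P_{F_N}(V_r=0)\to0$. By Theorem 1, $\eta^2+S_a^2\to\chi_2^2$ in law, where $a$ is now random. These variables have bounded fourth moments by Khinchine's inequality, so their second moments must tend to $8$. However,
$$E(\eta^2+S_a^2)^2\le8-2E\sum_ia_i^4\le8-\kappa/8,$$
which is a contradiction. ∎
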